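# Sharp Error Bounds at Every Exponential Pool Size for the Frozen Adaptive Exchange Algorithm with Normal Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive exchange (AEX) algorithm of Liang, Jin, Song and Liu (2016) replaces perfect sampling by resampling from a weighted pool. We study the invariant law of its kernel when the pool is frozen. Consider an exponential family with $d\to\infty$ parameters, an asymptotically normal posterior and a locally flat prior. We prove that every pool of size $(1+\alpha+o(1))^{d/2}$, $0<\alpha<1$, however its points and positive weights are chosen, has Kullback–Leibler error asymptotically at least
$$\log\Gamma(1+1/\alpha)+C_E(1/\alpha-1),$$
where $C_E$ is Euler's constant. We obtain corresponding bounds for the Hellinger affinities of all orders in $(0,1)$. In the normal location model with a flat prior, an explicit randomly weighted pool attains all these bounds at once. This determines the optimal error in that model at every exponential rate. The main step shows that no arrangement of this many normal kernels has a sum more concentrated, in the sense of a Laplace transform inequality, than a positive $\alpha$-stable variable.

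**Keywords:** Exchange Algorithm; Gaussian Surface Area; Intractable Normalizing Constant; Positivity Principle; Stable Law.

## 1 Introduction

Many algorithms for models with intractable normalizing constants store simulated datasets and reuse them. Let the likelihood be
$$f(y|\theta)=\varphi(y,\theta)/\kappa(\theta),\qquad \theta\in\mathbb R^d,$$
where $\kappa$ cannot be evaluated, and let $\pi(\theta)$ be the prior. The exchange algorithm (Murray et al., 2006) samples the posterior $\pi(\theta|y)$ using one exact draw from the model per iteration. The AEX algorithm (Liang et al., 2016) takes this draw from a weighted pool instead. Its authors prove that the kernel obtained by freezing the pool has an invariant law which approaches the posterior as the pool grows. They also argue that AEX suits high-dimensional parameters, because the overlap of its auxiliary distributions does not depend on $d$, and they suggest optimizing the auxiliary parameters. We ask how much any optimization of the pool can achieve.

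Earlier work on this question falls into two categories.

The first category treats pools generated by a prescribed mechanism. Park and Haran (2018) analyzed the time and memory costs of AEX. Habeck et al. (2020) and Hofstadler and Rudolf (2026) gave upper bounds on the error caused by estimating $\kappa$. Chatterjee and Diaconis (2018) showed that importance sampling typically passes abruptly from failure to success at a sample size exponential in a relative entropy. Below such thresholds, sums of independent exponential terms have stable limits (Ben Arous et al., 2005), as do high-dimensional kernel density estimators (Biroli and Mézard, 2024). These results leave open whether a designed pool could be far more accurate than a random one.

The second category treats arbitrary configurations. Han and Verdú (1993) and Ma et al. (2024) studied how many components a mixture needs in order to approximate a distribution. In the normal location model, the mutual information between a posterior draw and a dataset simulated from it is $(d/2)\log2$, which suggests the critical size $2^{d/2}$. In AEX, however, the mixture appears in the *denominator* of the invariant density, so these converse theorems do not apply directly. Ball (1993), Nazarov (2003) and Chernozhukov and Koike (2026) bounded Gaussian perimeters and the densities of Gaussian maxima. Their bounds are uniform in the level of the maximum, whereas an exact error formula requires the sharp bound at each level.

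In this paper, we bound the error of every frozen pool at every exponential size, for exponential families with asymptotically normal posteriors and locally flat priors. We then show that the bound is attained in the normal location model with a flat prior. Compared with the first category, our bound assumes nothing about how the pool is produced. Compared with the second, it gives the limiting error itself. It also shows that the optimal error has no abrupt transition: it is finite at every positive exponential rate and reaches zero continuously at $2^{d/2}$.

Section 2 describes the frozen algorithm and states the results. Section 3 proves the lower bound. Section 4 proves its attainment in the normal location model, and Section 5 concludes.

## 2 The Frozen Adaptive Exchange Algorithm

### 2.1 The Invariant Law

A *pool* is a collection $S=\{(z_i,w_i):1\le i\le N\}$ of datasets and positive weights. Put $\kappa_S(\theta)=\sum_iw_i\varphi(z_i,\theta)$. With $S$ held fixed, the target chain of AEX moves as follows.

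**Frozen AEX Algorithm**

1. Draw $\theta'$ from a proposal $q(\cdot|\theta)$.
2. Select $i$ with probability $w_i\varphi(z_i,\theta')/\kappa_S(\theta')$.
3. Accept $\theta'$ with probability $\min\{1,R_i(\theta',\theta)/R_i(\theta,\theta')\}$, where $R_i(\theta,\theta')=\pi(\theta)\varphi(y,\theta)q(\theta'|\theta)\varphi(z_i,\theta')$.

This kernel is reversible with respect to
$$\pi_S(\theta)\propto\pi(\theta)\varphi(y,\theta)/\kappa_S(\theta).$$
Indeed, the flow from $\theta$ to $\theta'$ through $i$ is proportional to
$$w_i\min\{R_i(\theta,\theta'),R_i(\theta',\theta)\}/\{\kappa_S(\theta)\kappa_S(\theta')\},$$
which is symmetric. Thus $\pi_S$ is the posterior based on the Monte Carlo likelihood of Geyer and Thompson (1992). We consider only pools for which it is proper.

### 2.2 The Lower Bound

Let $\gamma$ denote both $N(0,I_d)$ and its density. We consider a sequence of problems indexed by $d\to\infty$ and satisfying two conditions.

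$(A_1)$ The model is a natural exponential family: $\varphi(x,\theta)=\exp\{\theta\cdot s(x)\}$ with respect to some base measure.

$(A_2)$ After an invertible affine change of $\theta$, the total variation distance between $\pi(\cdot|y)$ and $\gamma$ tends to zero, and a constant multiple $\varpi$ of the prior density tends to 1 in $\gamma$-probability.

For a uniform prior on a set, the second part of $(A_2)$ follows from the first. For $0<\lambda<1$, define the Hellinger affinity and the Kullback–Leibler error by
$$\mathcal A_\lambda(S)=\int\pi_S(\theta)^\lambda\pi(\theta|y)^{1-\lambda}d\theta,\qquad \mathcal D(S)=\mathrm{KL}\{\pi(\cdot|y)\,\|\,\pi_S\}.$$
Their optimal limits are
$$a_\lambda(\alpha)=\frac{\Gamma(1+\lambda/\alpha)}{\Gamma(1+\lambda)\,\Gamma(1+1/\alpha)^\lambda},\qquad D(\alpha)=\log\Gamma(1+1/\alpha)+C_E\Big(\frac1\alpha-1\Big).$$

**Theorem 2.1** *(Lower Bound) Assume $(A_1)$ and $(A_2)$, and let $0<\alpha\le1$. Every sequence of pools with $\limsup N^{2/d}\le1+\alpha$ satisfies*
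$$\limsup\mathcal A_\lambda(S)\le a_\lambda(\alpha)\quad(0<\lambda<1),\qquad \liminf\mathcal D(S)\ge D(\alpha).$$

### 2.3 An Optimal Pool

In the *normal location model*, $f(\cdot|\theta)=N(\theta,I_d)$, the prior is flat on $\mathbb R^d$, and we may take $y=0$. With base measure $\gamma$, we have $\varphi(x,\theta)=e^{\theta\cdot x}$, $\kappa(\theta)=e^{|\theta|^2/2}$ and $\pi(\cdot|y)=\gamma$. Fix $0<\alpha<1$.

**Stable Pool Procedure**

1. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process. Retain the indices with $\Gamma_i\le M=(1+\alpha)^{d/2}\exp(d^{9/10})$.
2. Independently draw $\vartheta_i$ from the fractional posterior $N(0,I_d/\alpha)$, and draw $z_i$ from $f(\cdot|\vartheta_i)$.
3. Set $w_i=\{(1+\alpha)^{d/2}/\Gamma_i\}^{1/\alpha}\exp\{-\alpha|z_i|^2/(2+2\alpha)\}$.
4. Add the $2d$ signed coordinate unit vectors, each with weight 1.

The use of the $\Gamma_i$ comes from the Poisson functional representation of Li and El Gamal (2018).

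**Theorem 2.2** *(Attainment) In the normal location model, this pool satisfies $N^{2/d}\to1+\alpha$, $\mathcal D(S)\to D(\alpha)$ and $\mathcal A_\lambda(S)\to a_\lambda(\alpha)$ for every $0<\lambda<1$, all in probability.*

We make three remarks.

- In the normal location model, suppose that at most $N$ points may be stored, with $N^{2/d}\to1+\alpha$ and $\alpha>0$. Then the best affinity tends to $a_\lambda(\alpha\wedge1)$, and the least Kullback–Leibler error tends to $D(\alpha\wedge1)$. To see this, apply Theorem 2.2 with $\alpha'<\alpha\wedge1$ and use continuity. Table 1 gives some values.
- Stirling's formula gives $a_\lambda(\alpha)\to0$ as $\alpha\to0$. The total variation distance is at least $1-\mathcal A_\lambda(S)$. Under $(A_1)$ and $(A_2)$, it therefore tends to 1 for all pools of size $e^{o(d)}$.
- Lemma 3.4 of Liang et al. (2016) provides a pool size beyond which the iterates of the frozen kernel come within $\varepsilon$ of the posterior from every starting point. Under $(A_1)$ and $(A_2)$, such a pool must eventually have more than $(1+\alpha)^{d/2}$ points whenever $\varepsilon<1-a_{1/2}(\alpha)$.

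Table 1: Limiting optimal accuracy in the normal location model.

| $\alpha$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $N^{1/d}$ | 1.049 | 1.118 | 1.225 | 1.323 | 1.414 |
| $a_{1/2}(\alpha)$ | 0.071 | 0.461 | 0.798 | 0.934 | 1 |
| $D(\alpha)$ | 20.30 | 4.91 | 1.27 | 0.37 | 0 |

## 3 The Lower Bound for Arbitrary Pools

Under $(A_1)$, the ratio $\kappa_S(\theta)/\varphi(y,\theta)$ is a positive combination of $N$ functions $e^{\theta\cdot x_i}$. Affine changes of $\theta$ preserve this form. Completing the square and absorbing the normalization gives
$$\pi_S=\frac{\varpi\gamma}{h},\qquad h=\sum_{i=1}^Nb_i,\qquad b_i(\theta)=\tilde w_ie^{-|\theta-x_i|^2/2},\quad \tilde w_i>0.\tag{1}$$

**Theorem 3.1** *(Laplace Inequality) Let $h$ be any sequence of sums of the form (1), with $\limsup N^{2/d}\le1+\alpha$ and $\alpha>0$. Suppose that $h(\theta)$, for $\theta\sim\gamma$, converges in law to $H\in[0,\infty]$. Put $\Lambda=\mathbb Ee^{-H}$. Then*
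$$\rho:=\mathbb E[He^{-H}]\le\alpha\,\Lambda\log(1/\Lambda).$$

For $\alpha<1$, positive $\alpha$-stable laws give equality.

The proof interprets $e^{-h(\theta)}$ as the probability that $\theta$ avoids a random union of balls. It bounds the entropy of the uncovered set from below by adding contributions from the pieces of its boundary. This idea comes from the satisfiability coding lemma of Paturi et al. (1999), as applied to average sensitivity by Traxler (2009) and Scheder and Tan (2013).

In our setting, the contributions could cancel if the boundary normals had negative inner products. Sections 3.1 and 3.2 exclude this possibility. Section 3.3 proves Theorem 3.1, and Section 3.4 deduces Theorem 2.1.

We use two published inequalities. Here $\sigma$ denotes surface measure weighted by the density $\gamma$.

- Talagrand (1996): $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ for every law $\mu$.
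- Ledoux (1994): if $A$ has piecewise smooth boundary and $\theta,\theta^*$ are jointly normal with standard marginals and cross-covariance $cI_d$, $0\le c\le1$, then
$$\mathbb P(\theta\in A,\ \theta^*\notin A)\le\frac{\arccos c}{\sqrt{2\pi}}\,\sigma(\partial A).$$

We also use the entropy inequality $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$. Mutual information is written $\mathrm{MI}$.

### 3.1 Positivity of Overlaps

The next lemma resembles Talagrand's positivity principle for spin glasses (see Panchenko, 2007). That principle requires a perturbation of the Hamiltonian, which would change the constant-order quantities studied here. We use tightness of the free energy instead.

An *environment* is a finite, possibly random, family $(c_j,v_j)$ of numbers and vectors which includes the pair $(0,0)$. For $T>0$, put
$$u(x)=\log\sum_je^{c_j+\sqrt T\,x\cdot v_j},\qquad G_j(x)=e^{c_j+\sqrt T\,x\cdot v_j-u(x)},\qquad \bar v(x)=\sum_jG_j(x)v_j.$$
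Note that $u\ge0$. Let $X$ be standard normal and independent of the environment. Given both, draw $I$ and $J$ independently from $G(X)$.

**Lemma 3.1** *Consider a sequence of such systems with $T\to\infty$ and $|v_j|\le L$ for a fixed $L\ge1$. If $u(X)$ is tight and $\mathbb Eu(X)=o(T)$, then $\mathbb P(v_I\cdot v_J<-\eta)\to0$ for every $\eta>0$.*

*Proof.* All laws are conditional on the environment, and expectations and information quantities are then averaged over it. We show that moving $X$ in the direction $-v_I$ hardly increases $u$, which a negative overlap would force it to do.

*Step 1: Reduction to a normal channel.* Define
$$p_i=\mathbb E[X|I=i]/\sqrt T=v_i-\mathbb E[\bar v(X)|I=i].$$
The second equality is integration by parts, and it gives $|p_i|\le2L$. We claim that we may assume
$$0\le\mathrm{MI}(X;I)-\tfrac T2\mathbb E|p_I|^2=o(T).\tag{2}$$
This difference is the mean relative entropy of the law of $X-\sqrt Tp_I$ given $I$, with respect to $\gamma$. In particular, it is nonnegative.

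Write $\sqrt TX=W_T$ for a Brownian motion $W$, and let $g_i(s,x)=\mathbb P(I=i|W_s=x)$. The function
$$\mathcal F(s)=\sum_i\mathbb E\big[|\nabla g_i|^2/g_i\big](s,W_s)$$
is nondecreasing by Jensen's inequality, and $\mathcal F(T)=\mathbb E|v_I-\bar v(X)|^2\le L^2$. Itô's formula and integration by parts give
$$\mathrm{MI}(W_T;I|W_s)=\tfrac12\int_s^T\mathcal F,\qquad \mathbb E[W_T-W_s|I,W_s]=(T-s)\nabla\log g_I(s,W_s).$$

For an integer $k\ge2$, let $s_l=T(1-k^{-l})$. Some $0\le l<k$ satisfies $\mathcal F(s_{l+1})-\mathcal F(s_l)\le L^2/k$. Absorb $W_{s_l}$ into the environment and replace $T$ by $T'=Tk^{-l}$. The joint law of $(u,v_I,v_J)$ is unchanged, and the difference in (2) becomes
$$\tfrac12\int_{s_l}^T\{\mathcal F(s)-\mathcal F(s_l)\}ds\le L^2T'/k.$$
Letting $k\to\infty$ slowly enough preserves $T'\to\infty$ and $\mathbb Eu=o(T')$. This proves the claim.

By (2) and Talagrand's inequality, there is a standard normal $Z$, independent of $I$, such that
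$$\mathbb E|X-\sqrt Tp_I-Z|=o(\sqrt T).\tag{3}$$
For a family of vectors $e=(e_i)$, define
$$Y_e=\sqrt Te_I+Z,\qquad \mathcal K(e)=\frac{\mathrm{KL}(Y_e\|\gamma)}T=\frac12\mathbb E|e_I|^2-\frac{\mathrm{MI}(I;Y_e)}T.$$
Let $I'$ be a conditionally independent copy of $I$ given $Y_e$. The density $f_e$ of $Y_e$ with respect to $\gamma$ satisfies $\nabla\log f_e(Y_e)=\sqrt T\,\mathbb E[e_I|Y_e]$. Along any smooth path $e(s)$, the score has mean zero, so
$$\frac d{ds}\mathcal K(e(s))=\mathbb E[\dot e_I\cdot e_{I'}].\tag{4}$$
This is a form of the identity of Guo et al. (2005). Moreover, $\log f_p$ is $2L\sqrt T$-Lipschitz and $\mathbb E\log f_p(X)\le0$. Hence (3) gives $\mathcal K(p)=o(1)$.

*Step 2: A shift costs little entropy.* Let $e=p-sv$ with $0\le s\le1$. The vector $Z'=Y_e-\sqrt Te_{I'}$ is standard normal.

For any coupling of $I$ with a standard normal vector $\xi$, the Gibbs variational principle bounds the sum of $\mathbb E[c_I+\sqrt T\xi\cdot v_I]$ and the entropy of $I$ given $\xi$ by $\mathbb Eu(X)$. Equality holds for $\xi=X$. Cancelling the common terms in each environment gives
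$$\sqrt T\,\mathbb E[Z'\cdot v_I]-\mathrm{MI}(I;Z')\le T\,\mathbb E[p_I\cdot v_I]-\mathrm{MI}(I;X).$$
By data processing, $\mathrm{MI}(I;Z')\le\mathrm{MI}(I;Y_e)\le T\mathbb E|e_I|^2/2$. Together with (2) and (4), this yields
$$\frac d{ds}\mathcal K(p-sv)\le s\,\mathbb E|v_I|^2+\tfrac12\mathbb E\big(|p_I-sv_I|^2-|p_I|^2\big)\le4L^2s.$$
Therefore $\mathcal K(p-sv)\le2L^2s^2+o(1)$.

*Step 3: The two copies share little information.* Fix $0<s_0<1$ and put $\mu=s_0^{3/2}$. From now on, $e=(1-\mu)(p-sv)$ with $0\le s\le s_0$. All estimates are uniform in $s$.

Apply (4) to $r\mapsto r(p-sv)$ on $[1-\mu,1]$. The second moment of a posterior mean increases with the signal strength, so
$$\mathcal K(p-sv)\ge\mu\,\mathbb E[e_I\cdot e_{I'}].$$
Next, condition on $(I,I')$ and apply the entropy inequality to $y\mapsto\sqrt Ty\cdot(e_I+e_{I'})$. This gives
$$\mathrm{MI}(I,I';Y_e)+T\mathcal K(e)\ge T\,\mathbb E|e_I|^2-T\,\mathbb E[e_I\cdot e_{I'}].$$
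By conditional independence, $\mathrm{MI}(I,I';Y_e)=2\mathrm{MI}(I;Y_e)-\mathrm{MI}(I;I')$. It follows that, eventually,
$$\mathrm{MI}(I;I')\le T\,\mathbb E[e_I\cdot e_{I'}]\le\epsilon T,\qquad \epsilon=3L^2\sqrt{s_0}.\tag{5}$$

*Step 4: Their mean overlap is small.* In this step, draw $X$ from its law given $I$, conditionally independently of $I'$. Then $\mathrm{MI}(X;I')\le\epsilon T$ by (5), and
$$\mathbb E[v_I\cdot v_{I'}]=\mathbb E[X\cdot v_{I'}]/\sqrt T+\mathbb E[\bar v(X)\cdot v_{I'}].$$
The entropy inequality bounds the first term by $L\sqrt{2\epsilon}$.

For the second term, put $\beta=\sqrt\epsilon\,T$ and
$$\Psi(y)=\beta^{-1}\log\sum_j\mathbb P(I'=j)e^{\beta y\cdot v_j}.$$
This function is convex and vanishes at 0. Writing $\bar v=\bar v(X)$, we obtain from the entropy inequality
$$\mathbb E[\bar v\cdot v_{I'}]\le\sqrt\epsilon+\mathbb E\Psi(\bar v)\le\sqrt\epsilon+\mathbb E[\bar v\cdot\nabla\Psi(\bar v)].$$

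Integrate the field $\min(u,C)\nabla\Psi(\bar v)$ by parts, for a constant $C>0$. The term $\min(u,C)\operatorname{tr}(\nabla^2\Psi\,\nabla\bar v)$ is nonnegative, because both matrices are positive semidefinite. (Chernozhukov and Koike, 2026, discard a Laplacian in the same way.) Thus
$$\mathbb E[\bar v\cdot\nabla\Psi(\bar v);\,u<C]\le CT^{-1/2}\,\mathbb E|X\cdot\nabla\Psi(\bar v)|.$$
Now $\nabla\Psi(\bar v)$ is the mean of $v_j$ under a law whose density with respect to the law of $I'$ is at most $e^{2\beta L^2}$. Apply the entropy inequality to $j\mapsto2\sqrt\beta|X\cdot v_j|$, and then Jensen's inequality. For $\beta\ge1$, we get
$$\mathbb E|X\cdot\nabla\Psi(\bar v)|\le\frac{4\beta L^2+\log2}{2\sqrt\beta}\le3L^2\sqrt\beta.$$
Altogether,
$$\mathbb E[v_I\cdot v_{I'}]\le L\sqrt{2\epsilon}+\sqrt\epsilon+3CL^2\epsilon^{1/4}+L^2\,\mathbb P(u(X)\ge C).$$
Take $C=\epsilon^{-1/8}$. By tightness, the right side is at most a number $\delta(s_0)$ which tends to zero with $s_0$.

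*Step 5: Conclusion.* Since $\mathbb E|\mathbb E[v_I|Y_e]|^2=\mathbb E[v_I\cdot v_{I'}]$,
$$\frac d{ds}\mathbb Eu(Y_e)=-(1-\mu)T\,\mathbb E[\bar v(Y_e)\cdot v_I]\le TL\sqrt{\delta(s_0)}.$$
Integrate over $[0,s_0]$. As $u$ is $L\sqrt T$-Lipschitz, removing the factor $1-\mu$ at the two endpoints costs at most $5L^2\mu T$. By (3) and $\mathbb Eu(X)=o(T)$,
$$\mathbb Eu(X-s_0\sqrt Tv_I)\le s_0T\big\{L\sqrt{\delta(s_0)}+5L^2\sqrt{s_0}\big\}+o(T).$$

Fix $\eta'>0$. On the event that $G(X)$ gives mass at least $\eta'$ to $\{j:v_I\cdot v_j<-\eta\}$, we have
$$u(X-s_0\sqrt Tv_I)\ge s_0T\eta+\log\eta'.$$
Since $u\ge0$, Markov's inequality bounds the limit superior of the probability of this event by $\{L\sqrt{\delta(s_0)}+5L^2\sqrt{s_0}\}/\eta$. Let $s_0\to0$ and then $\eta'\to0$. ∎

### 3.2 Geometry of the Resampled Point

Let $\mathbb B=\{|\theta|\le2\sqrt d\}$. Consider finitely many distinct open balls with centers $x_i$ and radii $r_i$. Let $F_i$ be the part of the $i$th sphere that lies in $\mathbb B$ and in none of the balls. On $F_i$, put $n=(x_i-\theta)/r_i$. We write $\chi_d$ for the density of $|\theta|$ under $\gamma$, and recall that $\chi_d\le1$. The next lemma adapts the arguments of Ball (1993) and Nazarov (2003).

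**Lemma 3.2** *For $0<\delta\le1$ and $L\ge4$, with an absolute constant $C_0$,*
$$\sum_i\int_{F_i}|\theta\cdot n|\,\mathbf 1\{|\theta\cdot(x_i-\theta)|>\delta d\}\,d\sigma\le16\sqrt d/\delta,\tag{6}$$
$$\sum_{i:|x_i|>L\sqrt d}\sigma(F_i)\le C_0(L+\sqrt d/L).\tag{7}$$

*Proof.* Intersect the union of the balls with a line through the origin. Any point of this line counted in (6) is an endpoint of a component of length at least
$$2|\theta\cdot(x_i-\theta)|/|\theta|>\delta\sqrt d.$$
Each radius of $\mathbb B$ therefore contains at most $8/\delta$ such points. By radial projection, the left side of (6) is the average over directions of the sum of $|\theta|\chi_d(|\theta|)$ over these points. This proves (6).

In (7), each nonempty $F_i$ has $r_i\ge L\sqrt d/2$. By (6) with $\delta=1$, the points with $\theta\cdot n>2\sqrt d/L$ have total $\sigma$-measure at most $8L$.

On the remaining points, consider $(\theta,s)\mapsto\theta+sn$ for $0<s<1$. This map is injective, since $\theta$ is the unique uncovered point nearest to its image. Its Jacobian is $(1-s/r_i)^{d-1}\ge e^{-4s\sqrt d/L}$, and
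$$\gamma(\theta+sn)\ge\gamma(\theta)e^{-2s\sqrt d/L-1/2}.$$
The image has $\gamma$-measure at most 1. Hence the remaining points have $\sigma$-measure at most $\sqrt e\,(1+6\sqrt d/L)$. ∎

We now work under the hypotheses of Theorem 3.1. We may assume $\rho>0$. Let $\tau_j$ be independent unit exponential variables, and put
$$K=\{\theta\in\mathbb B:b_j(\theta)\le\tau_j\text{ for all }j\}.$$
This is $\mathbb B$ with finitely many balls removed, and $\mathbb E\gamma(K)\to\Lambda$.

Define a second probability $Q$ as follows. Draw $(\theta,I)$ with density
$$\rho_d^{-1}b_I(\theta)e^{-h(\theta)}\mathbf 1_{\mathbb B}(\theta)\gamma(\theta),$$
where the normalizing constant satisfies $\rho_d\to\rho$. Set $\tau_I=b_I(\theta)$. For $j\ne I$, let $\tau_j-b_j(\theta)$ be independent unit exponentials. Given $\theta$, the index $I$ has exactly the resampling law of AEX.

Write $v_j=(x_j-\theta)/\sqrt d$. The coarea formula and the memoryless property give, for bounded $\psi$,
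$$\mathbb E\sum_i\int_{F_i}\psi(\theta,i,\tau)\,d\sigma=\rho_d\sqrt d\;\mathbb E_Q\big[|v_I|\,\psi(\theta,I,\tau)\big].\tag{8}$$
Given $L\ge4$, call $j$ *near* if $|x_j|\le L\sqrt d$, and *far* otherwise. The symbol $o_Q(1)$ denotes convergence to zero in $Q$-probability.

**Lemma 3.3** *Under $Q$, $h(\theta)$ is tight, and the following hold for all fixed $L\ge4$ and $\eta>0$.*

*(a) $\limsup\mathbb E_Q[|v_I|;\,I\text{ far}]\le C_0/(\rho L)$.*

*(b) $\theta\cdot v_I/\sqrt d=o_Q(1)$.*

*(c) $Q(|v_I|^2<1/\alpha-\eta)\to0$.*

*(d) $\sum_{j\text{ near}}b_j(\theta)\mathbf 1\{v_I\cdot v_j<-\eta\}=o_Q(1)$.*

*Proof.* The density of $\theta$ with respect to $\gamma$ is at most $he^{-h}/\rho_d$. Hence $h(\theta)$ is tight and $|\theta|^2/d=1+o_Q(1)$.

Part (a) follows from (7) and (8). Since $|v_I|\ge2$ when $I$ is far, it also shows that $|x_I|/\sqrt d$ is tight. By (6) and (8),
$$Q(|\theta\cdot v_I|>\delta\sqrt d)\le16/(\rho_d\delta^2\sqrt d),$$
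which proves (b).

By (b), with probability tending to one the angle between $\theta$ and $x_I$ is acute, and its squared sine is $|v_I|^2/(1+|v_I|^2)+o_Q(1)$. Up to an event of vanishing probability, the event in (c) therefore forces this squared sine below a constant $c<1/(1+\alpha)$. The corresponding cone about any $x_i$ has $\gamma$-measure at most $c^{(d-1)/2}$. As $Nc^{(d-1)/2}\to0$, (c) follows.

For (d), let $B$ be a Brownian motion in $\mathbb R^d$ and, for now, take $\theta=B_1$. Put
$$U=\log\Big\{1+\sum_{j\text{ near}}b_j(\theta)\Big\}.$$
It suffices to treat subsequences along which $U$ converges in law in $[0,\infty]$. Choose $k\to\infty$ so slowly that $k\le\log d$ and $U\mathbf 1\{U\le2k\}$ is tight. Set
$$T=k^{3/2},\quad z=B_{1-T/d},\quad X=\sqrt{d/T}\,(\theta-z),\quad \hat v_j=\frac{x_j-z}{\sqrt d},\quad c_j=\log b_j(z)-\frac T2.$$
Then
$$b_j(\theta)=e^{c_j+\sqrt TX\cdot\hat v_j}\,e^{T(1-|X|^2/d)/2},$$
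and the last factor tends to 1 in probability.

Form an environment from $(0,0)$ and the near pairs $(c_j,\hat v_j)$. Its free energy satisfies $u(X)-U\to0$ in probability. For $z\in\mathbb B$, the Gaussian Poincaré inequality gives $\operatorname{Var}(u(X)|z)\le(L+2)^2T=o(k^2)$. Thus the event
$$A=\{z\in\mathbb B,\ \mathbb E[u(X)|z]\le3k/2\}$$
satisfies $\mathbb P(U\le k,A^c)\to0$ and $\mathbb P(U>2k,A)\to0$.

On $A^c$, delete every pair except $(0,0)$. The resulting free energy is tight and has mean at most $3k/2=o(T)$, so Lemma 3.1 applies. Since $\max_j|\hat v_j-v_j|\to0$ in probability, for each $C$ the variable
$$\mathbf 1\{h\le C\}\sum_{i,j\text{ near}}b_ib_j\mathbf 1\{v_i\cdot v_j<-\eta\}$$
tends to zero in $\gamma$-probability. It is bounded by $C^2$, so its mean tends to zero too. This proves (d) on the event $\{h\le C,\ I\text{ near}\}$. The sum in (d) increases with $L$, so we can remove this restriction by enlarging $C$ and $L$. ∎

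### 3.3 Proof of the Laplace Inequality

*Step 1: An entropy identity.* Let $B$ be a Brownian motion independent of $\tau$, and let $\xi$ be an independent standard normal vector. Put $P_\varepsilon(z)=\mathbb P(z+\sqrt\varepsilon\xi\in K\,|\,\tau)$. The martingale $P_{1-s}(B_s)$ runs from $\gamma(K)$ to $\mathbf 1_K(B_1)$. Itô's formula gives the entropy representation (see Lehec, 2013)
$$\frac12\int_0^1\mathcal J(\varepsilon)\,d\varepsilon=\mathbb E\Big[\gamma(K)\log\frac1{\gamma(K)}\Big]\le\Lambda\log\frac1\Lambda+o(1),\tag{9}$$
where $\mathcal J(\varepsilon)=\mathbb E[(|\nabla P_\varepsilon|^2/P_\varepsilon)(B_{1-\varepsilon})]$. The inequality is Jensen's.

Let $\phi$ and $\Phi$ be the univariate standard normal density and distribution function. Let $r=\phi/\Phi$, which is decreasing, and let $Z\sim N(0,1)$. We shall prove that, for each fixed $t>0$,
$$\liminf\frac{\mathcal J(t/d)}d\ge\frac\rho{\sqrt{\alpha t}}\,\mathbb E\,r(\sqrt{\alpha t}+Z).\tag{10}$$
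This suffices. Indeed, (9), Fatou's lemma and the substitution $s=\sqrt{\alpha t}$ then give
$$\Lambda\log\frac1\Lambda\ge\frac\rho\alpha\int_0^\infty\mathbb E\,r(s+Z)\,ds=\frac\rho\alpha\int_{\mathbb R}r(x)\Phi(x)\,dx=\frac\rho\alpha.$$

*Step 2: Passage to the boundary.* Put $\varepsilon=t/d$, fix $\delta>0$, and define
$$m(z)=-\mathbb E[\xi\,|\,\tau,\ z+\sqrt\varepsilon\xi\in K]\;\mathbf 1\{P_\varepsilon(z)\ge\delta\}.$$
Then $|m|\le\delta^{-1/2}$ and $|\nabla P_\varepsilon|^2/P_\varepsilon\ge-\varepsilon^{-1/2}\nabla P_\varepsilon\cdot m$.

By the divergence theorem, $-\nabla P_\varepsilon(z)$ is the integral over $\partial K$ of the outward normal against the $N(z,\varepsilon I_d)$ density. On $F_i$ this normal is $n$, and $\sigma(\partial\mathbb B)\le1$. Averaging over $z$ and using (8), we obtain
$$\mathcal J(t/d)/d\ge\rho_d\,t^{-1/2}\,\mathbb E_Q[v_I\cdot m(z)]-o(1).\tag{11}$$
Here $z$ has the Brownian bridge law given $\theta$, namely
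$$z=(1-\varepsilon)\theta+\sqrt{\varepsilon(1-\varepsilon)}\,\zeta,$$
with $\zeta$ an independent standard normal vector. From now on we work under $Q$.

Put $\omega=v_I/|v_I|$, $X=\xi\cdot\omega$ and $\theta'=z+\sqrt\varepsilon\xi$. By Lemma 3.3, both $|v_I|$ and $1/|v_I|$ are tight. We have
$$\log\{b_j(\theta')/b_j(\theta)\}=\sqrt d\,v_j\cdot(\theta'-\theta)-|\theta'-\theta|^2/2,\tag{12}$$
and $|\theta'-\theta|^2=2t+o_Q(1)$. For $j=I$, Lemma 3.3(b) shows that (12) equals
$$\sqrt t\,|v_I|(X-\ell)+o_Q(1),\qquad \ell=\sqrt t/|v_I|-\zeta\cdot\omega.$$
As $X$ is standard normal and independent of $\ell$, the events $\{b_I(\theta')\le\tau_I\}$ and $\{X\le\ell\}$ differ with probability $o(1)$.

*Step 3: The other constraints are nearly monotone.* Let $K'$ be $K$ without its $I$th constraint. Let $X^*$ be an independent copy of $X$, and put $\theta^*=\theta'+\sqrt\varepsilon(X^*-X)\omega$. We claim that
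$$Q(\theta'\in K',\ \theta^*\notin K',\ X^*<X)\to0.\tag{13}$$

Fix $L$, and let $K_{\rm far}$ be the subset of $\mathbb B$ defined by the far constraints. Consider the reference law under which $\theta,\theta^*$ are standard normal with correlation $1-\varepsilon$, and the far thresholds are unit exponentials independent of each other and of this pair. Restricted to $\{I\text{ near}\}$, the $Q$-law of these variables has density at most $\rho_d^{-1}\mathbf 1\{\theta\in K_{\rm far}\}$ with respect to the reference law. Ledoux's inequality, (7) and Lemma 3.3(a) therefore give
$$\limsup Q(I\text{ far or }\theta^*\notin K_{\rm far})=O(1/L).$$

Now condition on everything except the thresholds. Each $\tau_j$ with $j\ne I$ has density at most 1. The probability that one of these near constraints holds at $\theta'$ and fails at $\theta^*$ is therefore at most
$$\min\Big[1,\ \sum_{j\text{ near}}\{b_j(\theta^*)-b_j(\theta')\}_+\Big].$$
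For near $j$, (12) and the normal moment generating function give
$$\mathbb E_Q[b_j(\theta^*)|\theta,I]=\mathbb E_Q[b_j(\theta')|\theta,I]\le C_{L,t}\,b_j(\theta).$$
Hence $\sum_{j\text{ near}}b_j(\theta')$ is tight. By Lemma 3.3(d), the terms with $v_I\cdot v_j<-\eta$ contribute $o_Q(1)$.

For the other terms, on $\{X^*<X\}$ and uniformly in $j$,
$$\log\frac{b_j(\theta^*)}{b_j(\theta')}=\sqrt t\,(X^*-X)\{\omega\cdot v_j+o_Q(1)\}\le\sqrt t\,|X^*-X|\Big\{\frac\eta{|v_I|}+o_Q(1)\Big\}.$$
Letting $d\to\infty$, then $\eta\to0$, and then $L\to\infty$ proves (13).

*Step 4: Comparison with a half-space.* Let $\mathcal G$ be generated by $(\theta,I,\zeta,\tau)$, and set $g(x)=Q(\theta'\in K'\,|\,\mathcal G,X=x)$. By (13),
$$R:=\iint_{x^*<x}\{g(x)-g(x^*)\}_+\,\phi(x)\phi(x^*)\,dx\,dx^*=o_Q(1).$$
By Step 2,
$$P_\varepsilon(z)=\int_{-\infty}^\ell g\phi+o_Q(1),\qquad \mathbb E_Q[X\mathbf 1_K(\theta')|\mathcal G]=\int_{-\infty}^\ell xg\phi+o_Q(1).$$
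Symmetrization and the Cauchy–Schwarz inequality give
$$-\Phi(\ell)\int_{-\infty}^\ell\{x+r(\ell)\}g\phi=\iint_{x^*<x\le\ell}(x-x^*)\{g(x^*)-g(x)\}\phi(x)\phi(x^*)\,dx\,dx^*\ge-\sqrt R.$$
Since $\ell$ is tight, it follows that $\omega\cdot m(z)\ge r(\ell)\mathbf 1\{P_\varepsilon(z)\ge\delta\}-o_Q(1)$. By Lemma 3.3(c) and the monotonicity of $r$,
$$v_I\cdot m(z)\ge\alpha^{-1/2}\,r(\sqrt{\alpha t}-\zeta\cdot\omega)\,\mathbf 1\{P_\varepsilon(z)\ge\delta\}-o_Q(1).\tag{14}$$

It remains to remove the indicator. Replace $\tau_I$ by $b_I(\theta)$ plus a fresh unit exponential. Call the new thresholds $\tilde\tau$ and the resulting set $\tilde K$, so that $\tilde K\subset K'$. The triple $(\theta,z,\tilde\tau)$ has density $\rho_d^{-1}h(\theta)\mathbf 1_{\tilde K}(\theta)$ with respect to the original law of $(B_1,B_{1-\varepsilon},\tau)$. Under that law,
$$\mathbb P\{B_1\in K,\ P_\varepsilon(B_{1-\varepsilon})<\delta\}\le\delta.$$
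Consequently $Q(\int_{\mathbb R}g\phi<\delta,\ h\le C)\le C\delta/\rho_d$ for all $C,\delta>0$.

The definition of $R$ also gives $\int_{-\infty}^\ell g\phi\ge\Phi(\ell)\int_{\mathbb R}g\phi-R$. Tightness of $h$ and $\ell$ now yields
$$\lim_{\delta\to0}\limsup_{d\to\infty}Q\{P_\varepsilon(z)<\delta\}=0.$$

The left side of (14) is bounded in absolute value by $\delta^{-1/2}|v_I|$, which is asymptotically uniformly integrable by Lemma 3.3(a). On the right side, $\zeta\cdot\omega$ is standard normal and $r$ grows at most linearly. We may therefore take expectations in (14), insert the result in (11), and let $d\to\infty$ and then $\delta\to0$. This proves (10), and hence Theorem 3.1. ∎

### 3.4 Proof of Theorem 2.1

By Hölder's inequality and $(A_2)$,
$$\mathcal A_\lambda(S)=\mathbb E_\gamma(\varpi/h)^\lambda+o(1).$$
Pass to a subsequence which realizes the limit superior and along which $h$ converges in law to $H\in[0,\infty]$. Since $\mathbb E_\gamma(\varpi/h)=1$, Fatou's lemma gives $\mathbb EH^{-1}\le1$, and uniform integrability gives $\mathcal A_\lambda(S)\to\mathbb EH^{-\lambda}$. We may assume that $H$ is finite with positive probability.

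Let $\Lambda(t)=\mathbb Ee^{-tH}$. Theorem 3.1 applied to $th$ gives $-t\Lambda'(t)\le\alpha\Lambda(t)\log\{1/\Lambda(t)\}$. Equivalently, $-t^{-\alpha}\log\Lambda(t)$ is nonincreasing. Choose $c>0$ so that
$$\Gamma(1+\lambda)\mathbb EH^{-\lambda}=\lambda\int_0^\infty t^{\lambda-1}\Lambda(t)\,dt=\lambda\int_0^\infty t^{\lambda-1}e^{-ct^\alpha}dt=c^{-\lambda/\alpha}\Gamma(1+\lambda/\alpha).$$
There is then $t_0\in(0,\infty)$ such that $\Lambda(t)-e^{-ct^\alpha}$ is nonpositive before $t_0$ and nonnegative after it. Its product with $1-(t/t_0)^{\lambda-1}$ is nonnegative. Integrating this product gives
$$1\ge\mathbb EH^{-1}=\int_0^\infty\Lambda(t)\,dt\ge c^{-1/\alpha}\Gamma(1+1/\alpha).$$
Eliminating $c$ yields $\mathbb EH^{-\lambda}\le a_\lambda(\alpha)$.

Finally, Jensen's inequality gives $\mathcal D(S)\ge-\lambda^{-1}\log\mathcal A_\lambda(S)$, and $-\lambda^{-1}\log a_\lambda(\alpha)\to D(\alpha)$ as $\lambda\to0$. ∎

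## 4 The Normal Location Model

This section proves Theorem 2.2. The pool size is $2d$ plus a Poisson variable of mean $M$, so $N^{2/d}\to1+\alpha$ in probability. Put $h=\kappa_S/\kappa$, now without normalization, so that $\pi_S\propto\gamma/h$. The symbol $\mathbb E$ averages over the pool.

### 4.1 The Stable Representation

Let $g$ and $k_\theta$ be the densities of $N(0,(1+1/\alpha)I_d)$ and $N(\theta,I_d/\alpha)$. The $z_i$ are independent draws from $g$, and the $i$th random term of $h(\theta)$ equals $t_i^{-1/\alpha}$, where
$$t_i=\Gamma_i\,g(z_i)/k_\theta(z_i).$$
Before truncation at $M$, the pairs $(t_i,z_i)$ form a Poisson process with intensity $dt\,k_\theta(z)dz$. For every $\theta$, the full sum $h_\infty(\theta)=\sum_it_i^{-1/\alpha}$ therefore has the law of a positive stable variable $V$ with
$$\mathbb Ee^{-sV}=e^{-\Gamma(1-\alpha)s^\alpha},\qquad \mathbb EV^{-p}=\frac{\Gamma(1+p/\alpha)}{\Gamma(1+p)\,\Gamma(1-\alpha)^{p/\alpha}}\quad(p\ge0).$$
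In particular,
$$\mathbb EV^{-\lambda}=a_\lambda(\alpha)(\mathbb EV^{-1})^\lambda,\qquad \mathbb E\log V+\log\mathbb EV^{-1}=D(\alpha).\tag{15}$$

The $2d$ added points contribute $h_0(\theta)=2e^{-|\theta|^2/2}\sum_k\cosh\theta_k$. We have
$$h_0\le h\le h_\infty+h_0,\qquad \mathbb E_\gamma h_0=2d\,2^{-d/2}e^{1/4}\to0,\qquad \mathbb E_\gamma h_0^{-1}\le d!.\tag{16}$$
The last bound follows from $\int e^{-|\theta|_\infty}d\theta=2^dd!$. It shows that $\pi_S$ is always proper.

### 4.2 The Normalizing Constant

The reciprocal $1/h$ could be large at atypical values of $\theta$. The next lemma shows that these values contribute nothing in the limit.

**Lemma 4.1** $\ \limsup\mathbb E\,\mathbb E_\gamma h^{-1}\le\mathbb EV^{-1}$.

*Proof.* Put $r_\pm=\sqrt d\pm d^{1/3}$. For $\theta$ in the shell $r_-\le|\theta|\le r_+$, call $z$ *good* if
$$k_\theta(z)/g(z)\le M/d^3\qquad\text{and}\qquad|(z-\theta)\cdot\theta|\le d^{1/4}|\theta|.$$
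For $z\sim k_\theta$, uniformly over the shell,
$$\log\frac{k_\theta(z)}{g(z)}=\frac d2\log(1+\alpha)-\frac\alpha2|z-\theta|^2+\frac{\alpha|z|^2}{2(1+\alpha)}=\frac d2\log(1+\alpha)+O_P(d^{5/6}).$$
Thus $z$ is good with probability tending uniformly to one.

Every good point with $t_i\le d^3$ is retained in the pool. The sum of $t_i^{-1/\alpha}$ over these points converges in law to $V$, uniformly over the shell. Let $t_*(\theta)$ be the least $t_i$ among the good points. It is exponential with rate at least $1/2$ for large $d$. On $\{t_*\le d^3\}$, the reciprocal of the sum is at most $t_*^{1/\alpha}$, which is uniformly integrable. On this event, the shell therefore contributes at most $\mathbb EV^{-1}+o(1)$.

Next let $\theta=r\omega$, with $|\omega|=1$, lie outside the shell. Let $r_0$ be the nearer of $r_-$ and $r_+$, and put $t_*=t_*(r_0\omega)$. If $t_*\le d^3$, the corresponding good point alone gives
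$$h(r\omega)\ge t_*^{-1/\alpha}\exp\{-d^{1/4}|r-r_0|-(r-r_0)^2/2\}.$$
Moreover, $(\log\chi_d)''\le-1$ and $(\log\chi_d)'(r_\pm)=\mp(2+o(1))d^{1/3}$. For large $d$, it follows that
$$\chi_d(r)\le\exp\{-d^{1/3}|r-r_0|-(r-r_0)^2/2\}.$$
The quadratic terms cancel in $\chi_d/h$, so this region contributes $O(d^{-1/3})$.

Finally, for each $\theta$ the exceptional event $\{t_*>d^3\}$ has probability at most $e^{-d^3/2}$. By (16), these events contribute at most $e^{-d^3/2}d!\to0$. ∎

### 4.3 Proof of Theorem 2.2

Write $Z_p=\mathbb E_\gamma h^{-p}$. Then
$$\mathcal D(S)=\mathbb E_\gamma\log h+\log Z_1,\qquad \mathcal A_\lambda(S)=Z_\lambda/Z_1^\lambda.$$
The event $\Omega=\{N\le2M+2d\}$ has probability tending to one. Since Theorem 2.1 holds for every sequence of pools, there are constants $\epsilon_d\downarrow0$ such that, on $\Omega$,
$$\mathcal D(S)\ge D(\alpha)-\epsilon_d,\qquad \mathcal A_\lambda(S)\le a_\lambda(\alpha)+\epsilon_d.\tag{17}$$

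By (16), $\mathbb E\,\mathbb E_\gamma\log h\le\mathbb E\log V+\mathbb E_\gamma h_0\cdot\mathbb EV^{-1}$. Jensen's inequality, Lemma 4.1 and (15) then give $\limsup\mathbb E\mathcal D(S)\le D(\alpha)$. Together with (17) and $\mathcal D(S)\ge0$, this proves that $\mathcal D(S)\to D(\alpha)$ in probability.

For the affinity, (16) and Fatou's lemma give $\liminf\mathbb EZ_\lambda\ge\mathbb EV^{-\lambda}$. Hölder's inequality gives
$$\mathbb E[Z_\lambda;\Omega^c]\le(\mathbb EZ_1)^\lambda\,\mathbb P(\Omega^c)^{1-\lambda}\to0.$$
By Lemma 4.1, (15) and (17),
$$0\le\mathbb E\big[\{a_\lambda(\alpha)+\epsilon_d-\mathcal A_\lambda(S)\}Z_1^\lambda;\,\Omega\big]\le\{a_\lambda(\alpha)+\epsilon_d\}(\mathbb EZ_1)^\lambda-\mathbb E[Z_\lambda;\Omega]\le o(1).$$
Also, $1/Z_1$ is tight, because $-\log Z_1\le\mathbb E_\gamma\log^+(h_\infty+h_0)$ and the right side has bounded mean. Hence $\mathcal A_\lambda(S)\to a_\lambda(\alpha)$ in probability. ∎

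## 5 Conclusion

For exponential families with asymptotically normal posteriors and locally flat priors, we have bounded the accuracy of the frozen AEX kernel at every exponential pool size. No choice of auxiliary parameters, auxiliary sampler, thinning rule or positive weights can improve on the bound. In the normal location model with a flat prior, it is attained by drawing the auxiliary parameters from a fractional posterior whose power matches the storage rate, and then using suitable random weights. These differ from the importance weights of AEX, and the pool is exponentially large, so the construction serves as a benchmark.

The results concern the full invariant law of the frozen kernel. They do not bound the error of a single low-dimensional summary, or of the marginal law of a chain whose pool keeps growing. For total variation, they give a lower bound at every rate, but we have not determined the exact optimal value when $0<\alpha<1$. It would be interesting to know whether the stable pool is optimal for that distance too.

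## References

Ball, K. (1993), "The reverse isoperimetric problem for Gaussian measure," *Discrete and Computational Geometry*, 10, 411–420.

Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005), "Limit theorems for sums of random exponentials," *Probability Theory and Related Fields*, 132, 579–612.

Biroli, G. and Mézard, M. (2024), "Kernel density estimators in large dimensions," arXiv:2408.05807.

Chatterjee, S. and Diaconis, P. (2018), "The sample size required in importance sampling," *Annals of Applied Probability*, 28, 1099–1135.

Chernozhukov, V. and Koike, Y. (2026), "Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations," arXiv:2612.24214.

Geyer, C. J. and Thompson, E. A. (1992), "Constrained Monte Carlo maximum likelihood for dependent data," *Journal of the Royal Statistical Society, Series B*, 54, 657–699.

Guo, D., Shamai, S., and Verdú, S. (2005), "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, 51, 1261–1282.

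Habeck, M., Rudolf, D., and Sprungk, B. (2020), "Stability of doubly-intractable distributions," *Electronic Communications in Probability*, 25.

Han, T. S. and Verdú, S. (1993), "Approximation theory of output statistics," *IEEE Transactions on Information Theory*, 39, 752–772.

Hofstadler, J. and Rudolf, D. (2026), "Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC," arXiv:2606.30018.

Ledoux, M. (1994), "Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space," *Bulletin des Sciences Mathématiques*, 118, 485–510.

Lehec, J. (2013), "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49, 885–899.

Li, C. T. and El Gamal, A. (2018), "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, 64, 6967–6978.

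Liang, F., Jin, I. H., Song, Q., and Liu, J. S. (2016), "An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants," *Journal of the American Statistical Association*, 111, 377–393.

Ma, Y., Wu, Y., and Yang, P. (2024), "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006), "MCMC for doubly-intractable distributions," in *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*, 359–366.

Nazarov, F. (2003), "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, 169–187.

Panchenko, D. (2007), "A note on Talagrand's positivity principle," *Electronic Communications in Probability*, 12, 401–410.

Park, J. and Haran, M. (2018), "Bayesian inference in the presence of intractable normalizing functions," *Journal of the American Statistical Association*, 113, 1372–1390.

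Paturi, R., Pudlák, P., and Zane, F. (1999), "Satisfiability coding lemma," *Chicago Journal of Theoretical Computer Science*, Article 11.

Scheder, D. and Tan, L.-Y. (2013), "On the average sensitivity and density of $k$-CNF formulas," in *Proceedings of APPROX-RANDOM 2013*.

Talagrand, M. (1996), "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6, 587–600.

Traxler, P. (2009), "Variable influences in conjunctive normal forms," in *Proceedings of SAT 2009*, 101–113.
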